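\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\LARGE \bf Supervisor Size and Optimal Deadlines in Bounded-Time Nonblocking Control of Partially Observed Timed Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded-time nonblocking control, recently introduced by Zhang et al., requires each of $M$ tasks of a timed discrete-event system to be completed repeatedly within a deadline. Under full observation, $n(N+1)^M$ supervisor states suffice for an $n$-state plant with common deadline $N$. We determine how far this extends to partial observation when the clock $tick$ remains observable. We consider a partially observing supervisor that acts either alone or together with a fully observing one. For fixed $M$, and $n$ at least a suitable constant times $\log(N+1)$, its worst-case size is $(N+1)^{\Theta(n)}$ in the first architecture, and $2^{\Theta(nN^{M-1})}$ in the second if $M\ge2$. Next we study Pareto-optimal deadline vectors. For fixed $M$, their largest entry is in the worst case $2^{\Theta(n^M)}$ in the first architecture. In the second it is a {\em tower of exponentials of height $\lceil M/2\rceil$}, topped by $\Theta(n)$ for odd $M$ and by $\Theta(n^2)$ for even $M$. Finally, for deadlines given in binary, solvability is EXPTIME-complete in the first architecture, and 2EXPTIME-complete in the second if $M\ge2$.
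\end{abstract}

\section{Introduction}

In supervisory control of timed discrete-event systems (TDES) \cite{BW,WC}, a nonblocking supervisor keeps the completion of a task possible, but does not limit how long it takes. Zhang, Wu, Gou, Zhu and Cai \cite{Z}, building on the untimed theory of \cite{ZQ}, introduced {\em bounded-time nonblockingness} to supply such a limit. There are $M$ tasks, each represented by a set of marker states, and task $i$ must always be completed within $N_i$ $ticks$. Their synthesis attaches one counter per task to the plant. For an $n$-state plant and a common deadline $N$, the supervisor therefore needs at most $n(N+1)^M$ states.

That result assumes full observation. In many systems some decisions are taken with less information. A vehicle may have an on-board controller that sees every event, while the gates along its routes are operated by a dispatcher who sees few events, or simply follow a timetable. We ask how far the result of \cite{Z} can be extended to such systems.

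We call the partially observing supervisor the {\em coordinator}. In the {\em centralized} architecture it acts alone. In the {\em two-level} architecture there is also a fully observing {\em local supervisor}, which has its own events to control. The event $tick$ is observable throughout. Besides supervisor size and complexity, we study the Pareto-optimal deadline vectors, in which no deadline can be shortened without lengthening another.

Partial observation and decentralized control of TDES are treated in \cite{LW,TU,NT,ZC}, without task deadlines. In the theory of games, several simultaneous time bounds have been studied under full observation \cite{BHR}. The work closest to our centralized case is that of Hunter, P\'erez and Raskin \cite{HPR}. They prove EXPTIME-completeness of partially observed games with a direct window objective of polynomial window length, by recording only the worst open windows at each state. Our centralized size upper bound rests on the same principle, and the EXPTIME-hardness caused by partial observation goes back to Reif \cite{R}.

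For several controllers, Jacobs, Tentrup and Zimmermann \cite{JTZ} decide whether {\em some} time bound is achievable in synchronous architectures with ordered information. For that question all bounds can be taken equal. Optimization of a single bound is studied in \cite{TWZ}. Towers of exponentials are classical in hierarchical synthesis \cite{PeR,PnR}, where the height grows with the number of controllers. Here there are only two controllers, and the height grows with the number of deadlines. We know of no earlier result of this kind.

We make four contributions. In the first three, $M$ is fixed.
\begin{itemize}
\item First, we determine the worst-case size of the smallest coordinator for a common deadline $N$, when $n$ is at least a suitable constant times $\log(N+1)$. It is $(N+1)^{\Theta(n)}$ in the centralized case, and $2^{\Theta(nN^{M-1})}$ in the two-level case with $M\ge2$ (Theorem~\ref{thm:size}).
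\item Second, we show that in the centralized case the largest entry of a Pareto-optimal deadline vector is $2^{\Theta(n^M)}$ in the worst case (Theorem~\ref{thm:dead}).
\item Third, we show that in the two-level case the same quantity is a tower of height $\lceil M/2\rceil$, topped by $\Theta(n)$ for odd $M$ and by $\Theta(n^2)$ for even $M$ (Theorem~\ref{thm:dead}). Thus every {\em two} tasks add one exponential.
\item Fourth, we classify solvability for binary deadlines. It is EXPTIME-complete in the centralized case and for one task, and 2EXPTIME-complete in the two-level case from two tasks on (Theorem~\ref{thm:comp}).
\end{itemize}
The lower bounds on sizes and deadlines hold when the coordinator observes only $tick$, and all finite time bounds of events are $0$ or $1$. They apply to every solution, maximally permissive or not. They limit extensions of \cite{Z} to partial observation, and are not lower bounds for its full-observation problem.

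Section II recalls the TDES model and gives a motivating example, and Section III formulates the problem. Section IV proves the upper bounds. Section V develops the lower-bound constructions, and Section VI combines the two. Section VII concludes.

\section{Preliminaries and Motivating Example}

\subsection{Supervisory Control of TDES under Partial Observation}

A plant is a finite deterministic $tick$-automaton ${\bf G}=(Q,\Sigma,\delta,q_0,Q_m)$, where $\Sigma=\Sigma_{act}\,\dot\cup\,\{tick\}$ and $n=|Q|$. An event $\sigma$ is {\em eligible} at $q$ if $\delta(q,\sigma)$ is defined. As in \cite{Z}, the plant is {\em activity-loop-free}: every cycle contains a $tick$. Our upper bounds need no further structure.

Our lower-bound plants are generated from activity graphs by the rules of \cite{BW}, \cite[Chapter 9]{WC}, using three kinds of time bounds.
\begin{itemize}
\item An event with bounds $[0,\infty)$ is eligible whenever it is defined at the current activity.
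\item An event with bounds $[0,0]$ is likewise eligible, and makes $tick$ ineligible.
\item An event with bounds $[1,1]$ becomes eligible once it has stayed defined across a $tick$, and then makes $tick$ ineligible. Its timer is reset when it occurs or ceases to be defined.
\end{itemize}
Only the third kind needs a timer with more than one value.

Let $\Sigma_o\subseteq\Sigma$ be the set of observable events, with $tick\in\Sigma_o$, and let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection. Each supervisor has its own prohibitible and forcible events in $\Sigma_{act}$. As in \cite{TU,NT}, a {\em decision} of a supervisor specifies which of its prohibitible events are disabled and which of its forcible events are forced.

A {\em coordinator} $V$ assigns a decision to each string in $\Sigma_o^*$. A {\em local supervisor} $U$ assigns a decision to each string in $\Sigma^*$. After a string $s$, the decisions $V(Ps)$ and $U(s)$ apply. An eligible event of $\Sigma_{act}$ is {\em permitted} if neither decision disables it. An eligible $tick$ is permitted unless one of the decisions forces a permitted event of $\Sigma_{act}$. The closed-loop language $L_{V,U}$ consists of the strings generated by permitted events.

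This is the {\em two-level} architecture. The {\em centralized} architecture is the special case where the local supervisor has no events to control. The {\em size} of $V$ is the least number of states of a Moore machine over $\Sigma_o$ that computes it. Logarithms are to base $2$, and we write $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$.

\subsection{Motivating Example}

\begin{example}
Consider a delivery vehicle, as in \cite{Z}, with the two tasks of serving customers and charging. Both have deadline $N\ge2$. Let $(a_1,a_2)$ be the numbers of $ticks$ since their last completions. At a junction, one route reaches the customers after one $tick$ and the charger after two. Another route reaches them in the opposite order. Suppose that nothing after these visits is critical. The first route is safe if $(a_1,a_2)\le(N-1,N-2)$, and the second if $(a_1,a_2)\le(N-2,N-1)$.

Suppose a dispatcher is unsure of $(a_1,a_2)$. If the dispatcher chooses the route, only the largest possible $a_1$ and the largest possible $a_2$ matter. If an on-board supervisor chooses it, these two numbers no longer suffice. Uncertainty between $(N-1,N-2)$ and $(N-2,N-1)$ is then harmless, whereas $(N-1,N-1)$ is fatal. Before admitting the vehicle to the junction, the dispatcher must know which combinations are possible. This difference is what separates the two architectures below. \hfill$\diamond$
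\end{example}

\section{Bounded-Time Nonblocking Control Problem Formulation}

Let $\{Q_{m,1},\dots,Q_{m,M}\}$ be a cover of $Q_m$, and let ${\bf N}=(N_1,\dots,N_M)$ be a vector of positive integers. The following is the requirement of \cite{Z}, applied to our closed loop.

\begin{defn}\label{def:sol}
The pair $(V,U)$ is a {\em solution} for ${\bf N}$ if, for every $s\in L_{V,U}$ and every $i$,
\begin{itemize}
\item[(i)] some continuation of $s$ in $L_{V,U}$, possibly empty, reaches $Q_{m,i}$; and
\item[(ii)] every continuation of $s$ in $L_{V,U}$ that reaches $Q_{m,i}$ for the first time has at most $N_i$ $ticks$.
\end{itemize}
The vector ${\bf N}$ is {\em feasible} if it has a solution. It is {\em Pareto-optimal} if it is minimal among the feasible vectors in the componentwise order.
\end{defn}

A regular specification $E$ can be absorbed into the plant. One takes the product with a complete recognizer of $E$, and keeps a state in $Q_{m,i}$ only if the recognizer accepts. We therefore omit $E$. We do not ask for a supremal solution, since none need exist under partial observation.

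The {\em age} of task $i$ after a string is the number of $ticks$ in the longest suffix whose transitions all start outside $Q_{m,i}$. A {\em configuration} is a pair $x=(q,{\bf a})$ with ${\bf a}\in\mathbb N^M$. It is {\em legal} if ${\bf a}\le{\bf N}$. An eligible event $\sigma$ leads to $x\cdot\sigma=(\delta(q,\sigma),{\bf a}')$, where
\begin{equation}\label{eq:age}
a_i'=\begin{cases}0&\text{if }q\in Q_{m,i},\\ a_i+[\sigma=tick]&\text{otherwise.}\end{cases}
\end{equation}
Here $[\sigma=tick]$ is $1$ for $tick$ and $0$ for other events. The closed loop is {\em stuck} if no event is permitted and the plant state is outside $\bigcap_iQ_{m,i}$. The pair $(V,U)$ is {\em safe from $x$} if the closed loop, started at $x$ with empty history, visits only legal configurations and is never stuck.

\begin{lem}\label{lem:safe}
The pair $(V,U)$ is a solution if and only if it is safe from $(q_0,{\bf 0})$.
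\end{lem}

{\it Proof:} A solution is never stuck, by (i). Suppose the age of task $i$ exceeds $N_i$ after $s=s't$, where $t$ is the suffix that defines the age. Let $t'$ be a shortest continuation of $s$ to $Q_{m,i}$. Then $tt'$ violates (ii) at $s'$.

Conversely, let the pair be safe. If $t$ leads $s$ to $Q_{m,i}$ for the first time, its number of $ticks$ is at most the age after $st$. This gives (ii). For (i), extend $s$ as far as possible. A finite maximal extension ends in $\bigcap_iQ_{m,i}$. An infinite one has infinitely many $ticks$, by activity-loop-freeness. Since the ages stay bounded, it visits every $Q_{m,i}$. \hfill$\blacksquare$

We study two worst-case quantities. Both range over plants with at most $n$ states and $M$ tasks. Subscript $1$ refers to the centralized architecture, and subscript $2$ to the two-level one.
\begin{itemize}
\item {\bf Coordinator size.} $S_1(n,M,N)$ and $S_2(n,M,N)$ denote the maximum, over plants for which $(N,\dots,N)$ is feasible, of the least size of a coordinator in a solution.
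\item {\bf Optimal deadlines.} $D_1(n,M)$ and $D_2(n,M)$ denote the largest entry that occurs in a Pareto-optimal vector.
\end{itemize}

\section{Winning Sets and Computation of Supervisors}

\subsection{Synthesis for Given Deadlines}

We work backwards with downward-closed sets, in the spirit of \cite{DDR}. For a coordinator $V$, let $W(V)$ be the set of configurations from which $(V,U)$ is safe for some $U$. For $\sigma\in\Sigma$, let $V^\sigma$ be the coordinator $o\mapsto V(P(\sigma)o)$. Thus $V^\sigma=V$ if $\sigma$ is unobservable.

A set $W$ of legal configurations is {\em admissible} if every section $\{{\bf a}\mid(q,{\bf a})\in W\}$ is downward closed. In the centralized case we also require every nonempty section to have a greatest element.

\begin{lem}\label{lem:win}
For every coordinator $V$, the following hold.
\begin{itemize}
\item[(i)] $W(V)$ is admissible.
\item[(ii)] Every $x\in W(V)$ has a local decision $u(V,x)$ such that, under $V(\epsilon)$ and $u(V,x)$, the closed loop is not stuck at $x$, and $x\cdot\sigma\in W(V^\sigma)$ for each permitted $\sigma$.
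\end{itemize}
\end{lem}

{\it Proof:} For fixed $V$ and $U$, the strings generated from $(q,{\bf a})$ do not depend on ${\bf a}$. The update (\ref{eq:age}) is monotone and acts on each coordinate separately. So the vectors ${\bf a}$ from which $(V,U)$ is safe are closed downwards and under componentwise maximum. Taking the union over $U$ preserves downward closure, and in the centralized case there is only one $U$. This proves (i).

For (ii), choose $U$ witnessing $x\in W(V)$ and put $u(V,x)=U(\epsilon)$. Then $s\mapsto U(\sigma s)$ witnesses $x\cdot\sigma\in W(V^\sigma)$. \hfill$\blacksquare$

Suppose only the ages of tasks $1,\dots,j$ are recorded. The number of admissible sets is then at most $\Omega_j$, where $\Omega_0=2^n$ and, for $j\ge1$,
\begin{equation}\label{eq:omega}
\Omega_j=\begin{cases}\big(1+\prod_{i\le j}(N_i+1)\big)^n&\text{(centralized)},\\[1mm]
(N_j+2)^{\,n\prod_{i<j}(N_i+1)}&\text{(two-level)}.\end{cases}
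\end{equation}
For the second line, fix $q$ and the first $j-1$ ages. The allowed values of the last age form one of $N_j+2$ initial segments. Note that $N_j$ does not occur in the exponent.

\begin{pro}\label{pro:synth}
A feasible vector has a solution whose coordinator has at most one state for each admissible set. Feasibility is decidable in time $\Omega_M^{O(|\Sigma|)}$.
\end{pro}

{\it Proof:} Let $\mathcal F$ be a family of admissible sets. Call $W\in\mathcal F$ {\em supported} if there are a coordinator decision and sets $W_\sigma\in\mathcal F$, with $W_\sigma=W$ for $\sigma\notin\Sigma_o$, that have the following property. For each $x\in W$ there is a local decision under which the loop is not stuck at $x$, and $x\cdot\sigma\in W_\sigma$ for all permitted $\sigma$. Call $\mathcal F$ {\em invariant} if all its members are supported.

By Lemma~\ref{lem:win}, the sets $W(V)$ form an invariant family. If ${\bf N}$ is feasible, one of them contains $(q_0,{\bf 0})$.

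Conversely, take an invariant family with a member containing $(q_0,{\bf 0})$. Use the family as the state set of the coordinator, starting at that member and moving from $W$ to $W_\sigma$. The local supervisor knows this state and the configuration, and plays the corresponding decision. The configuration always belongs to the coordinator's state, so Lemma~\ref{lem:safe} shows that the pair is a solution.

The largest invariant family is obtained from all admissible sets by repeatedly deleting unsupported members. This needs at most $\Omega_M^2$ support tests. Each test ranges over at most $\Omega_M^{|\Sigma|}$ choices of successors, $4^{|\Sigma|}$ decisions per supervisor, and $n\prod_i(N_i+1)\le\Omega_M$ configurations. \hfill$\blacksquare$

\subsection{Shortening Long Deadlines}

Next we keep some deadlines and bound all the others in terms of them. The proof serves the other tasks in turn, adapting the breakpoint idea of Miyano and Hayashi \cite{MH}.

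\begin{pro}\label{pro:cut}
If ${\bf N}$ is feasible and $0\le j<M$, then $(N_1,\dots,N_j,B,\dots,B)$ is feasible for $B=(M+1)\Omega_j^2$.
\end{pro}

{\it Proof:} Call $y=(q,a_1,\dots,a_j)$ a {\em reduced configuration}. For $i>j$ and $0\le r\le N_i$, let $y[i,r]$ extend $y$ by age $r$ for task $i$ and age $0$ for the remaining tasks. Define
\[
Y_{i,r}(V)=\{y\mid y[i,r]\in W(V)\},\qquad Y(V)=Y_{i,0}(V).
\]
The set $Y(V)$ does not depend on $i$. By Lemma~\ref{lem:win}(i), all these sets are admissible for tasks $1,\dots,j$.

{\bf The coordinator.} Its states are the triples $\pi=(i,Y(V),Y_{i,r}(V))$, where $V$ and $r$ are arbitrary. There are at most $\Omega_j^2$ triples for each $i$. For each triple fix a pair $(V_\pi,r_\pi)$ that produces it, with $r_\pi$ as large as possible. The decision at $\pi$ is $V_\pi(\epsilon)$.

On an event $\sigma$, put $r'=r_\pi+[\sigma=tick]$ and $V'=V_\pi^\sigma$. If $r'\le N_i$, move to $(i,Y(V'),Y_{i,r'}(V'))$. Otherwise the current {\em phase} ends, and a new one begins at $(i^+,Y(V'),Y(V'))$, where $i^+$ follows $i$ cyclically in $\{j+1,\dots,M\}$. Unobservable events leave the state unchanged, as required. The initial state is $(j+1,Y(V_0),Y(V_0))$, where $V_0$ is the coordinator of a solution for ${\bf N}$.

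{\bf The local supervisor.} In a phase for task $i$, say that the task is {\em pending} if no transition of this phase has started in $Q_{m,i}$. Let $y$ be the current reduced configuration. Put $x=y[i,r_\pi]$ if the task is pending, and $x=y[i,0]$ otherwise. The local supervisor plays $u(V_\pi,x)$.

{\bf The invariant.} We claim that $x\in W(V_\pi)$ at all times. Equivalently, $y$ lies in the third component of $\pi$ if the task is pending, and in the second otherwise. This holds initially.

Suppose it holds and $\sigma$ is permitted. Then $x\cdot\sigma\in W(V')$ by Lemma~\ref{lem:win}(ii). Lowering the ages of tasks above $j$ gives $y\cdot\sigma\in Y(V')$. If the task was pending and $\sigma$ starts outside $Q_{m,i}$, then its age in $x\cdot\sigma$ is $r'$. In that case $r'\le N_i$ and $y\cdot\sigma\in Y_{i,r'}(V')$. This proves the claim. It also shows that every finished phase for task $i$ contains a transition starting in $Q_{m,i}$.

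{\bf The deadlines.} By the invariant, the loop is never stuck and the first $j$ ages are legal. Within a phase, $r_\pi$ never decreases, and it increases at each $tick$ that does not end the phase. Hence the $ticks$ of a phase occur at distinct triples, and there are at most $\Omega_j^2$ of them. The age of task $i>j$ is reset in each of its finished phases, so it counts $ticks$ from at most $M-j+1$ phases. It is therefore at most $B$, and Lemma~\ref{lem:safe} applies. \hfill$\blacksquare$

For $j=0$, this says that if any vector is feasible, then so is the common deadline $(M+1)4^n$. The much larger values in Section VI are the price of favouring some tasks over others.

\section{Plants That Force Long Timetables}

The plants of this section secretly select one of several tests. The coordinator sees only the clock, and must therefore satisfy all the tests at once.

\subsection{Monitors and Their TDES Models}

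A {\em timetable} gives a bit $c(t)$ for each {\em track} $c$ in a finite set and each instant $t\in\mathbb N$. A {\em monitor} is a finite flowchart that performs one step per instant. A node may read the current bit of a track, branch on a binary choice of the local supervisor or the environment, complete a set of tasks, wait for the next instant, or fail. Every cycle contains a wait node.

A run is {\em good} if it never fails and completes each task $i$ infinitely often, first by instant $N_i$ and then with gaps of at most $N_i$. A timetable {\em passes} a monitor if some strategy for the local choices makes all its runs good.

Each monitor below {\em owns} some tasks, possibly none, and completes all other tasks in every step. Different monitors may own the same task. A monitor may {\em stop}, which means that it completes all tasks at the current instant and at every later one.

\begin{lem}\label{lem:plant}
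Given monitors with $\nu$ nodes in total, there is a plant with $O(\nu)$ states and $\Sigma_o=\{tick\}$ such that, for every ${\bf N}$:
\begin{itemize}
\item[(i)] ${\bf N}$ is feasible if and only if some timetable passes all the monitors;
\item[(ii)] every solution $(V,U)$ yields such a timetable whose bits at instant $t$ are a fixed function of $V(tick^t)$.
\end{itemize}
If there are no local choices, the plant is centralized.
\end{lem}

{\it Proof:} Add an initial tree of environment choices that selects a monitor. Make every node an activity, with the following outgoing events.
\begin{center}
\begin{tabular}{|l|l|c|l|}
\hline
node & events & bounds & prohibitible and forcible by\\ \hline
read track $c$ & $\alpha_{c,0},\alpha_{c,1}$ & $[0,\infty)$ & coordinator\\
local choice & $\lambda_0,\lambda_1$ & $[0,\infty)$ & local supervisor\\
environment choice & $\eta_0,\eta_1$ & $[0,0]$ & neither\\
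completion & $\eta_0$ & $[0,0]$ & neither\\
wait & $\omega$ & $[1,1]$ & neither\\
fail & $\rho$, leading to a stop loop & $[0,\infty)$ & neither\\ \hline
\end{tabular}
\end{center}
In addition, $\omega$ leads from each read node and each local choice node to a fail node. The set $Q_{m,i}$ consists of the states whose node completes task $i$. Only $\omega$ has a nontrivial timer, so each activity gives at most two states. Every cycle of activities contains $\omega$, so the plant is activity-loop-free.

Suppose a timetable passes all monitors. At instant $t$, let the coordinator force $\alpha_{c,c(t)}$ and disable $\alpha_{c,1-c(t)}$ for every $c$. Let the local supervisor impose its passing strategies in the same way. Then $ticks$ occur only at wait nodes, and the maximal closed-loop paths are good runs. By Lemma~\ref{lem:safe} this is a solution.

Conversely, let $(V,U)$ be a solution. It never reaches a fail node, where $tick$ could repeat forever. Hence it never permits $tick$ at a read node or local choice node, since $\omega$ could follow. At every such node that is reached, one of the two controlled events must therefore be permitted and forced.

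Put $c(t)=1$ if $V(tick^t)$ does not disable $\alpha_{c,1}$, and $c(t)=0$ otherwise. Then $\alpha_{c,c(t)}$ is permitted whenever $c$ is read at instant $t$. At local choices, select an event permitted by $U$. All resulting runs are closed-loop paths, and so they are good. \hfill$\blacksquare$

Our monitors read some track in each step until they stop or fail. Thanks to $\rho$, the uncontrolled plants are thus nonblocking, as \cite{Z} assumes.

For given deadlines, a set of monitors {\em defines a clock $c$ of period $T$} if some timetable passes them all, and every such timetable has $c(t)=1$ exactly when $T$ divides $t$. In that case {\em every solution needs a coordinator with at least $T$ states}. Indeed, the state sequence of a finite coordinator on $tick,tick,\dots$ is eventually periodic, and by Lemma~\ref{lem:plant}(ii) its period is a multiple of $T$.

A synchronous Boolean circuit, made of binary gates and initialized unit delays, can be imposed by monitors that own no task. We use one track per wire and one constant-size monitor per element. In particular, a binary counter modulo $T\ge2$ defines a clock of period $T$ with $O(\log T)$ nodes.

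\subsection{Deadlines as Registers}

We store numbers in the timing of task completions. Recurrent deadlines are also used to carry information in \cite{HO}.

Consider a task with deadline $N$, and suppose a {\em frame clock} of period $F=N+1$ is available. Frame $f$ consists of the instants $fF,\dots,(f+1)F$. At a shared endpoint, a monitor finishes the old frame before it begins the new one. If the last completion before frame $f$ begins was at instant $\tau$, then the {\em slack} is
\[
v=\tau+N-fF.
\]
The slack is $N$ at instant $0$, and also when the task has just been completed.

In each frame, a monitor using the task as a {\em register} completes it in exactly one burst, at the instants
\[
fF+\theta,\ \dots,\ fF+\theta+w,\qquad 0\le\theta\le F-w.
\]
The start of the burst is signalled by a dedicated track or by local choices. The monitor fails if the burst is not finished by the end of the frame. The deadline is met exactly when $\theta\le v$, and the next slack is
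\begin{equation}\label{eq:slack}
v'=\theta+w-1.
\end{equation}

We use five operations. For the analysis we attach to the register a {\em nominal value} $z$, initially $N$, which the monitor does not store.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
operation & $w$ & further requirement & next nominal value\\ \hline
decrement & 0 & none & $z-1$\\
keep & 1 & none & $z$\\
increment & 2 & none & $z+1$\\
clear & 1 & $\theta=0$ & $0$\\
test & 1 & $\theta=N$ & $N$\\ \hline
\end{tabular}
\end{center}
The two further requirements say that the burst begins or ends at a pulse of the frame clock. Each operation therefore needs only a constant number of nodes, whatever $N$ is.

\begin{lem}\label{lem:reg}
Let a register start with slack $N$.
\begin{itemize}
\item[(i)] In a good run, $z\ge0$ throughout, and $z\ge N$ whenever a test begins.
\item[(ii)] If $z$ stays in $[0,N]$ and equals $N$ whenever a test begins, then the bursts can be placed so that all requirements and the deadline are met.
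\end{itemize}
\end{lem}

{\it Proof:} In a good run the slack is nonnegative and $\theta\le v$. By (\ref{eq:slack}) and induction, $v\le z$ at the start of each frame. A test has $N=\theta\le v\le z$. This proves (i).

For (ii), take $\theta=0$ for a clear and $\theta=z$ otherwise. Then $v=z$ throughout. Also $\theta+w\le N+1$, because an increment has $z\le N-1$. \hfill$\blacksquare$

A register can thus lose value unnoticed, but cannot gain it. To make it exact we use registers with a constant sum, in the manner of Lipton's complementary counters \cite{Li}.

\subsection{Multiplying a Period with One Task}

\begin{lem}\label{lem:one}
Let a task have deadline $N$. Suppose monitors define a frame clock of period $N+1$, and a clock $d$ whose period $T$ is a multiple of $N+1$. A fixed set of additional monitors, owning only this task and having no local choices, then defines a clock $e$ of period $(N+1)T$.
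\end{lem}

{\it Proof:} Add two monitors. Each uses the task as a register, and each has a new track of its own for starting bursts. Both check that $e(0)=1$ and that $e(t)\le d(t)$ for all $t$. One starts as the {\em source} and the other as the {\em target}. In the frame beginning at instant $t$ they act as follows.
\begin{itemize}
\item[(a)] If $d(t)=0$, both keep.
\item[(b)] If $d(t)=1$ and $e(t)=0$, the source decrements and the target increments.
\item[(c)] If $e(t)=1$, the target tests and the source clears. They then exchange roles.
\end{itemize}
Frame $0$ has type (c), and its test begins with nominal value $N$. After any frame of type (c), the new source and target have nominal values $(N,0)$. After $r$ further frames of type (b), they have $(N-r,r)$.

A passing timetable must satisfy both monitors. By Lemma~\ref{lem:reg}(i), the source forces $r\le N$, and the target allows the next frame of type (c) only when $r\ge N$. So $e$ pulses at exactly every $(N+1)$st pulse of $d$. Conversely, for this $e$, Lemma~\ref{lem:reg}(ii) supplies the two burst tracks. \hfill$\blacksquare$

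\subsection{Exponentiating a Period with Several Tasks}

With a local supervisor, all the registers can be placed in a single run. They then measure a long distance from a starting point that is hidden from the coordinator.

\begin{lem}\label{lem:ruler}
Let $\mu\ge2$ tasks have deadline $N$. There is an integer $p\ge\binom{N+\mu-1}{\mu-1}$, depending only on $\mu$ and $N$ and equal to $N+2$ for $\mu=2$, with the following property.

Let ${\bf A}$ be a deterministic finite automaton that reads, for each frame, a flag and the bits of some tracks at the frame's first instant. There is a monitor, owning the $\mu$ tasks and depending only on $\mu$ and ${\bf A}$, such that a timetable with a frame clock of period $N+1$ passes it if and only if
\begin{equation}\label{eq:ruler}
\text{for every $f$, ${\bf A}$ accepts frames $0,\dots,f+p$ with only frame $f$ flagged.}
\end{equation}
\end{lem}

{\it Proof:} The monitor runs ${\bf A}$ and completes all tasks, until the environment chooses to flag the beginning of a frame $f$. It then uses its tasks as registers, with bursts started by local choices. In frame $f$ it keeps register $1$ and clears the others. The nominal values become $(z_1,\dots,z_\mu)=(N,0,\dots,0)$.

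To {\em move a unit} from one register to another means to decrement the first and increment the second in the same frame. Registers not mentioned are kept. Starting at $A_1$, the monitor executes one of the following instructions per frame:
\begin{align*}
A_j\ (1\le j<\mu):\quad&\text{if $z_j>0$, move a unit from $j$ to $j+1$ and go to $B_j$; else go to $A_{j+1}$;}\\
B_j\ (1<j<\mu):\quad&\text{if $z_j>0$, move a unit from $j$ to $1$ and go to $B_j$; else go to $A_1$.}
\end{align*}
Here $B_1$ means $A_1$. On reaching $A_\mu$, the monitor lets ${\bf A}$ read the frame that is just beginning. It then stops if ${\bf A}$ accepts, and fails otherwise.

{\bf Length of the program.} Suppose the conditions are evaluated correctly. At $A_1$, let $j$ be the least index with $z_j>0$. If $j=\mu$, the program proceeds to $A_\mu$. Otherwise it adds one to $z_{j+1}$, puts the other $z_j-1$ units into register $1$, and returns to $A_1$. Among nonnegative vectors with sum $N$, this is the successor operation for the lexicographic order on $(z_\mu,\dots,z_1)$. So all $\binom{N+\mu-1}{\mu-1}$ such vectors occur.

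Let $p$ be the number of frames used before reaching $A_\mu$, including frame $f$. For $\mu=2$ these are frame $f$, then $N$ moves, and then one frame in which $z_1=0$. Hence $p=N+2$.

{\bf Enforcing the conditions.} The monitor cannot read $z_j$, so the local supervisor announces whether $z_j>0$. A false announcement that $z_j>0$ makes a nominal value negative. By Lemma~\ref{lem:reg}(i), the run is then not good.

An announcement that $z_j=0$ may be {\em challenged} by the environment. The monitor then abandons the program and fixes an index $k\ne j$. In this and each later frame, the local supervisor must do one of two things. It either moves a unit to $k$ from a register outside $\{j,k\}$, or tests register $k$, after which the monitor stops.

If $z_j=0$, it can move all the units to $k$ and pass the test. If $z_j>0$, then $z_k\le N-z_j<N$ as long as all nominal values are nonnegative. The test is then impossible in a good run, and so is an infinite sequence of moves. Thus a challenge to a false announcement leaves no good run.

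{\bf Conclusion.} If (\ref{eq:ruler}) holds, truthful announcements and the bursts of Lemma~\ref{lem:reg}(ii) make all runs good. Conversely, take a strategy under which all runs are good, and fix $f$. Consider the run that flags $f$ and has no challenge. It has no first false announcement, since that announcement would lead to a run that is not good. So it reaches $A_\mu$ at the beginning of frame $f+p$. As it does not fail, ${\bf A}$ accepts. \hfill$\blacksquare$

A way of comparing positions at distance $p$ yields a $p$-bit counter. This is Stockmeyer's yardstick technique \cite{St}.

\begin{lem}\label{lem:exp}
Let $\mu$, $N$ and $p$ be as in Lemma~\ref{lem:ruler}, and suppose monitors define a frame clock of period $F=N+1$. Each of the following can be defined by additional monitors that own only the $\mu$ tasks and depend only on $\mu$:
\begin{itemize}
\item[(i)] a clock $g$ of period $pF$;
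\item[(ii)] a clock $e$ of period $2^pT$, given $g$ and a clock $d$ whose period $T$ is a multiple of $pF$.
\end{itemize}
\end{lem}

{\it Proof:} For a track $b$, write $b_f=b(fF)$.

(i) Require $g_0=1$, and allow $g$ to pulse only with the frame clock. By Lemma~\ref{lem:ruler}, require that $g_f=1$ imply $g_{f+1}=\dots=g_{f+p-1}=0$ and $g_{f+p}=1$. These conditions determine $g$.

(ii) The clock $g$ divides the frames into {\em blocks} of length $p$. Take a new track $b$, and require $b_f=0$ in the first block. Let $\kappa_f=1$ if the block containing $f$ begins with a pulse of $d$ and all its bits $b_{f'}$ with $f'<f$ equal $1$. Let $\kappa_f=0$ otherwise. A fixed automaton computes $\kappa_f$, so Lemma~\ref{lem:ruler} can impose
\[
b_{f+p}=b_f\oplus\kappa_f\qquad\text{for all }f.
\]
Read each block as a binary number, least significant bit first. The number increases by one modulo $2^p$ after each block that begins with a pulse of $d$, and is otherwise copied. So the block beginning at instant $kT$ holds $k\bmod2^p$.

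Finally, require that $e$ pulse exactly at instant $0$ and at those pulses of $d$ for which the block at the preceding pulse held only ones. This needs constant memory, and gives period $2^pT$. The tracks just described satisfy all the conditions. \hfill$\blacksquare$

\section{Tight Bounds on Sizes, Deadlines and Complexity}

We begin with the counterpart of the bound $n(N+1)^M$ for full observation.

\begin{thm}\label{thm:size}
For every fixed $M$ there is a constant $C$ such that, for $N\ge1$ and $n\ge C\log(N+1)$,
\[
S_1(n,M,N)=(N+1)^{\Theta(n)},\qquad
S_2(n,M,N)=\begin{cases}(N+1)^{\Theta(n)}&\text{if }M=1,\\ 2^{\Theta(nN^{M-1})}&\text{if }M\ge2.\end{cases}
\]
The implied constants depend only on $M$. The lower bounds hold with $\Sigma_o=\{tick\}$.
\end{thm}

{\it Proof:} The upper bounds $(N+1)^{O(n)}$ follow from Proposition~\ref{pro:synth} and (\ref{eq:omega}). For $M\ge2$, fix a plant state and $M-2$ ages. A downward-closed set in the other two coordinates is determined by a lattice path of length $2(N+1)$. There are thus at most $4^{n(N+1)^{M-1}}$ admissible sets, which gives the remaining upper bound.

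For the lower bounds, define a frame clock with $O(\log(N+1))$ nodes. If $C$ is large enough, there is room for $k=\Omega(n)$ further groups of monitors of constant size, with $k\ge1$. Applying Lemma~\ref{lem:one} $k$ times to the same task gives a clock of period $(N+1)^{k+1}$ in a centralized plant. For $M\ge2$, apply Lemma~\ref{lem:exp}(i) with $\mu=M$, and then part (ii) $k$ times. The resulting period is at least $2^{kp}$, where $p\ge N^{M-1}/(M-1)!$. In both cases the period bounds the size of every coordinator in a solution from below. \hfill$\blacksquare$

Our main result follows by using the output of one construction as the frame clock of the next.

\begin{thm}\label{thm:dead}
For every fixed $M$, as $n\to\infty$,
\[
D_1(n,M)=2^{\Theta(n^M)},\qquad
D_2(n,M)=\begin{cases}\exp_h(\Theta(n))&\text{if }M=2h-1,\\ \exp_h(\Theta(n^2))&\text{if }M=2h.\end{cases}
\]
The lower bounds hold with $\Sigma_o=\{tick\}$, and for the lexicographically least feasible vector. Moreover, for variable $M$ there are two-level plants with $O(M)$ states in which this vector has an entry of at least $\exp_{\lceil M/2\rceil}(1)$.
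\end{thm}

{\it Proof:} {\bf Upper bounds.} Let ${\bf N}$ be Pareto-optimal, and number the tasks so that $N_1\le\dots\le N_M$. Then
\begin{equation}\label{eq:rec}
N_{j+1}\le(M+1)\Omega_j^2\qquad(0\le j<M),
\end{equation}
since otherwise Proposition~\ref{pro:cut} gives a smaller feasible vector. Put $\ell_j=\log(N_j+2)$. In both architectures $\ell_1=O(n)$.

In the centralized case, (\ref{eq:omega}) and (\ref{eq:rec}) give $\ell_{j+1}=O(n\ell_j)$. Hence $\ell_M=O(n^M)$.

In the two-level case they give $\ell_{j+1}=O\big(n\ell_j\prod_{i<j}(N_i+1)\big)$. Hence $\ell_2=O(n^2)$, and
\[
\ell_j=O\big(n^j(N_{j-2}+1)^{j^2}\big)\qquad(j\ge3).
\]
For $h\ge1$ and $x\ge n$, a fixed power of $n\exp_h(x)$ is at most $\exp_h(O(x))$. So $N_{j-2}\le\exp_h(x)$ implies $N_j\le\exp_{h+1}(O(x))$. Induction from $N_1$ and from $N_2$ gives the two claimed bounds.

{\bf Lower bounds.} Fix $k\ge1$, and start with a clock of period $2^k$ defined by $O(k)$ nodes. We use tasks $1,\dots,M-1$ in order, in stages of two kinds. In each stage the latest clock, of period $T$, serves as the frame clock, and the new tasks receive deadline $T-1$.
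\begin{itemize}
\item A {\em single stage} takes one new task and applies Lemma~\ref{lem:one} $k$ times. It adds $O(k)$ nodes and yields period $T^{k+1}$.
\item A {\em double stage} takes two new tasks and applies both parts of Lemma~\ref{lem:exp}, with $d=g$. Here $p=T+1$. It adds $O(1)$ nodes and yields period $2^{T+1}(T+1)T\ge2^T$.
\end{itemize}
For each of these tasks, add a monitor that owns it and clears it in every frame. This monitor is passed exactly when the deadline is at least $T-1$. Finally, let $T^*$ be the last period. Add a monitor that completes task $M$ exactly at the pulses of the last clock, and put $N_M=T^*$. It is passed exactly when the deadline of task $M$ is at least $T^*$.

The resulting vector ${\bf N}$ is feasible by Lemma~\ref{lem:plant}. Suppose a feasible ${\bf N}'$ agrees with ${\bf N}$ before position $i$. The clock used for task $i$ is defined by monitors that own only earlier tasks, so it has the intended period under ${\bf N}'$ too. The monitor just added for task $i$ then forces $N_i'\ge N_i$. Thus ${\bf N}$ is the lexicographically least feasible vector, and in particular it is Pareto-optimal.

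It remains to choose the stages.
\begin{itemize}
\item With $M-1$ single stages, the plant is centralized and has $O(Mk)$ states, and $T^*=2^{k(k+1)^{M-1}}$.
\item For $M=2h-1$, use $h-1$ double stages. Then $T^*\ge\exp_h(k)$.
\item For $M=2h$, use one single stage followed by $h-1$ double stages. Then $T^*\ge\exp_h(k^2)$.
\end{itemize}
In the last two cases the plant has $O(k+M)$ states, with an absolute constant. Taking $k=\Theta(n)$ proves the bounds for fixed $M$, and taking $k=1$ proves the last statement. \hfill$\blacksquare$

\begin{example}
Take $k=1$ and $M=5$. The two double stages turn period $2$ into $2^3\cdot3\cdot2=48$, and then into $2^{49}\cdot49\cdot48$. The lexicographically least feasible vector is
\[
(1,\ 1,\ 47,\ 47,\ 2352\cdot2^{49}).
\]
Two more tasks and a constant number of further states give a last deadline with more than $10^{18}$ binary digits. \hfill$\diamond$
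\end{example}

Finally we consider the decision problem for given deadlines.

\begin{thm}\label{thm:comp}
Let the deadlines be given in binary. Deciding feasibility is EXPTIME-complete in the centralized case, and in the two-level case with $M=1$. It is 2EXPTIME-complete in the two-level case for every fixed $M\ge2$, and also when $M$ is part of the input.
\end{thm}

{\it Proof:} By (\ref{eq:omega}), $\log\Omega_M$ is polynomial in the input length in the first two cases, and at most exponential in general. Membership follows from Proposition~\ref{pro:synth}.

For hardness we give the environment a public input. Every step of every monitor now begins with one of two observable uncontrollable events $\iota_0,\iota_1$ with bounds $[0,0]$, on which the monitor may branch. Call a family of timetables, one for each input sequence, {\em causal} if the bits at instant $t$ depend only on the inputs up to $t$. The proof of Lemma~\ref{lem:plant} shows that a solution yields a causal family of passing timetables. It also gives the converse when the local strategies do not depend on future inputs. This holds for the truthful strategy of Lemma~\ref{lem:ruler}, which ignores the input.

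Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME \cite{CKS}. Take a machine whose existential and universal steps alternate, and whose successor configuration is selected by one bit. We may assume that every computation reaches an accepting or rejecting configuration, which then repeats.

For polynomial space, a synchronous circuit of polynomial size stores the machine configuration and makes one step per instant. Existential bits come from a free track, and universal bits from the input. A monitor fails on rejection. With one task, owned by no monitor, this centralized instance is feasible exactly when the machine accepts.

For space $N=2^\ell$, with $\ell$ polynomial in the input length, give two tasks deadline $N$. Define the frame clock with $O(\ell)$ nodes, and define blocks of $p=N+2$ frames by Lemma~\ref{lem:exp}(i). A fixed number of tracks carry one letter per frame, so that a block can spell a machine configuration between two end markers. A further track $\beta$ carries the selecting bit. We impose three conditions.
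\begin{itemize}
\item[(a)] The first block is the initial configuration, and no letter contains a rejecting state.
\item[(b)] The bit $\beta_f$ is constant within each block. In blocks for universal steps, it equals the input at the block's first instant.
\item[(c)] The letter of frame $f+p$ is the one that the machine prescribes, given $\beta_f$ and the letters of frames $f-1$, $f$ and $f+1$. End markers are copied.
\end{itemize}
Conditions (a) and (b) need monitors of polynomial size that own no task. Condition (c) is imposed by Lemma~\ref{lem:ruler}.

An accepting strategy of the machine gives a causal family of passing timetables. Conversely, take such a family, and fix to $0$ all inputs that are not used as universal bits. The blocks spell computations that never reject, and each existential bit depends only on earlier universal bits. This is an accepting strategy. The reduction takes polynomial time, and further tasks can be added with no owner. \hfill$\blacksquare$

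\section{Conclusion and Future Work}

We have determined the cost of extending bounded-time nonblocking control to two partially observing architectures with an observable clock. For a fixed number of tasks, our bounds on coordinator size and on Pareto-optimal deadlines match up to constant factors in the top exponent. A coordinator acting alone needs only one age limit per task and plant state. A coordinator working with a local supervisor must represent trade-offs between tasks, and every two tasks can then add an exponential to the optimal deadlines.

We have not determined the best dependence of the constants on $M$. The corresponding bounds for an unobservable $tick$, and for two nested supervisors that both observe partially, are also left open.

\end{document}
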